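\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage{mathrsfs}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CB}{\overline{\mathcal{C}}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}'}
\newcommand{\II}{\mathcal{I}}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.}

\title{Power Utility Functions without the Completeness Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study possibly incomplete preferences that are independent and sequentially continuous on the compact-support lotteries over $]0,+\infty[$. We show that such a preorder ranks gambles in the same way, whether they are played once or compounded twice, if and only if it is the unanimity rule of a family of functions $\pm x^a(\log x)^j$ in which each member is accompanied by both signs of its lower powers of the logarithm. Neither monotonicity nor risk aversion is assumed. If more money is preferred, the family reduces to a unique closed set of coefficients of relative risk aversion. The proof rests on a spectral synthesis theorem for convex cones. We also characterize, for any finite number of goods, the independent, mixture continuous and monotone preorders that are invariant to multiplicative background risk. This second result holds on the space of all lotteries with finite power moments of every real order, which contains the lognormal distributions.
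\end{abstract}

\section{Introduction}
A weak order on lotteries that is independent and weak* closed has a bounded expected utility function (Grandmont, 1972). This excludes the functions with constant relative risk aversion (CRRA),
\[u_\theta(x)=\frac{x^{1-\theta}-1}{1-\theta}\quad(\theta\neq 1),\qquad u_1(x)=\log x.\]
With these functions in mind, Hosoya (2023) replaced closedness by a weaker condition, called sequential continuity, and characterized continuous expected utility on lotteries with compact support. Once the functions $u_\theta$ are admitted, their special role has a classical explanation: among increasing utility functions, only they make choices between gross returns independent of wealth (Pratt, 1964). In particular, they make such choices independent of the number of periods (Samuelson, 1971).

That explanation needs a complete preference. In applications, however, one often declines to fix $\theta$, and accepts a comparison only if it holds for a range of values. The resulting preference is incomplete. An incomplete preference is described by a whole cone of utility functions (Dubra, Maccheroni and Ok, 2004), and an invariance axiom restricts the cone without giving a functional equation for any member. Independence of wealth then says little: first-order stochastic dominance has this property. We ask which incomplete preferences are independent of the number of periods.

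For one good and compact supports, we answer this question in full. We keep independence and sequential continuity, drop completeness, and require that one gamble is preferred to another exactly when two independent rounds of the first are preferred to two independent rounds of the second. These axioms hold if and only if the preference is the unanimity rule of a suitable family of functions $\pm x^a(\log x)^j$. The last axiom can be replaced by invariance to independent multiplicative background risk. (Theorem 1) Monotonicity is not assumed, and so the theorem also covers comparisons of dispersion and of information. If more money is preferred, these preferences correspond one-to-one to the closed sets of coefficients $\theta$. (Corollary 1)

For monotone preferences that are invariant to background risk, we then remove the restrictions to one good and to compact supports. We obtain a representation by CRRA functions of Cobb--Douglas indices, on the largest domain where all of these functions are integrable. Here mixture continuity suffices, and thus the axioms refer to no topology on lotteries. (Theorem 2)

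Section 2 gives the definitions and the lemmas common to both theorems. Section 3 contains the theorems and their proofs. Section 4 relates them to earlier work.

\section{Preliminaries}
Let $X=]0,+\infty[^d$. A {\bf lottery} is a Borel probability measure on $X$, and $\delta_x$ is the lottery that gives $x$ surely. We write $\PP_c$ for the set of lotteries with compact support, and $\PP_m$ for the set of lotteries $P$ such that $E_P[x_i^r]<\infty$ for all $i$ and all $r\in\R$. Throughout, $\PP$ is one of these two sets. The {\bf compound} $P*Q$ is the law of the coordinatewise product of independent random vectors with laws $P$ and $Q$.

A {\bf preorder} $\succsim$ on $\PP$ is a reflexive and transitive binary relation, and $\sim$ is its symmetric part. A possibly empty set $V$ of functions {\bf represents} $\succsim$ if
\[P\succsim Q\Leftrightarrow E_P[v]\ge E_Q[v]\mbox{ for all }v\in V.\]
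We use the following properties, in which all lotteries range over $\PP$. The preorder is
\begin{itemize}
\item {\bf independent} if $P\succsim Q\Leftrightarrow(1-t)P+tR\succsim(1-t)Q+tR$ for all $t\in[0,1[$;\footnote{Hosoya (2023) states independence for the strict part only. By his Theorem 2, the two versions agree for sequentially continuous weak orders on $\PP_c$.}
\item {\bf mixture continuous} if $\{t\in[0,1]\,|\,(1-t)P+tP'\succsim(1-t)Q+tQ'\}$ is always closed;
\item {\bf sequentially continuous} (Hosoya, 2023) if $X$ is the union of closed sets $X_n$, each lying in the interior of the next, such that the restriction of $\succsim$ to the lotteries supported in $X_n$ is weak* closed for each $n$;\footnote{The weak* topology is generated by the expectations of bounded continuous functions.}
\item {\bf monotone} if $P\succsim Q$ whenever $E_P[f]\ge E_Q[f]$ for all bounded nondecreasing Borel functions $f$;
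\item {\bf repetition invariant} if $P\succsim Q\Leftrightarrow P*P\succsim Q*Q$;
\item {\bf background invariant} if $P\succsim Q\Leftrightarrow P*R\succsim Q*R$.
\end{itemize}

The theorems and the corollary are stated in the variable $x$. In lemmas and proofs, unless we say otherwise, we identify $X$ with $\R^d$ by $y_i=\log x_i$. Then $*$ is ordinary convolution, with unit $\delta_0$. Put $K_n=[-n,n]^d$. A {\bf mollifier} is a smooth probability density with compact support.

Let $\MM$ be the space of finite signed measures with compact support, with total variation norm $\|\cdot\|$. It is the dual of the Fr\'echet space $C(\R^d)$ of all continuous functions, and we give it the topology $\sigma(\MM,C(\R^d))$. Let $\EE\supset\MM$ be the space of real distributions with compact support, that is, the strong dual of $C^\infty(\R^d)$. Both pairings are written $\langle\cdot,\cdot\rangle$. The {\bf transform} of $T\in\EE$ is the entire function $\hat T(z)=\langle T,e^{z\cdot y}\rangle$. It determines $T$, grows at most exponentially, and turns convolution into multiplication. Every real polynomial is a transform.

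We use five known results.
\begin{enumerate}[({F}1)]
\item (Krein--\v Smulian) A convex subset of the dual of a Fr\'echet space $E$ is $\sigma(E',E)$-closed if its intersections with the polars of a base of neighborhoods of $0$ are closed (Schaefer, 1971, IV.6.4).
\item A convex subset of $\EE$ has the same closure in the strong topology and in $\sigma(\EE,C^\infty)$, since $C^\infty(\R^d)$ is reflexive. Convolution on $\EE$ is jointly continuous in the strong topology (Tr\`eves, 1967, Theorem 41.1).
\item (P\'olya, 1928) If a real homogeneous polynomial $q(w_0,...,w_d)$ is positive on the unit simplex, then $(w_0+\cdots+w_d)^Nq$ has nonnegative coefficients for some $N$.
\item (Bernstein--Widder) If $w:\R^d\to\R$ is continuous and $\sum_{i,j}c_ic_jw(y_i+y_j)\ge0$ for all finite families of $c_i\in\R$ and $y_i\in\R^d$, then $w(y)=\int e^{a\cdot y}d\rho(a)$ for a positive measure $\rho$ on $\R^d$ (Berg, Christensen and Ressel, 1984, Section 6.5).
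\item (Schwartz, 1947) Every nonzero closed translation-invariant subspace of $C^\infty(\R;\mathbb{C})$ contains $e^{zy}$ for some $z\in\mathbb{C}$.
\end{enumerate}

The {\bf cone} of a preorder is $\CC=\{\lambda(P-Q)\,|\,\lambda>0,\ P\succsim Q\}$. By the Jordan decomposition, every measure of total mass zero in the span of $\PP$ is a positive multiple of a difference of two lotteries in $\PP$. Our first lemma is essentially due to Dubra, Maccheroni and Ok (2004) and Evren (2008).

\head{Lemma 1} Let $\succsim$ be an independent preorder on $\PP$. Then $\CC$ is convex, and $P\succsim Q\Leftrightarrow P-Q\in\CC$. If $\PP=\PP_c$, then $\succsim$ is sequentially continuous if and only if $\CC$ is closed in $\MM$.

\head{Proof} If $P\succsim Q$, $P'\succsim Q'$ and $0<t<1$, then
\[(1-t)P+tP'\succsim(1-t)Q+tP'\succsim(1-t)Q+tQ',\]
and so $\CC$ is convex. If $P-Q=\lambda(P'-Q')$ with $\lambda>0$ and $P'\succsim Q'$, then
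\[\frac{P+\lambda Q'}{1+\lambda}=\frac{Q+\lambda P'}{1+\lambda}\succsim\frac{Q+\lambda Q'}{1+\lambda},\]
and independence gives $P\succsim Q$.

Let $\PP=\PP_c$. The lotteries supported in $K_n$ form a weak* compact set, on which the weak* topology agrees with that of $\MM$. Hence, if $\CC$ is closed, sequential continuity holds with $X_n=K_n$. Conversely, assume sequential continuity. By compactness, $K_n$ lies in some $X_l$, and so the restriction of $\succsim$ to $K_n$ is compact. The polar of $\{u\,|\,|u|\le1/(2n)\mbox{ on }K_n\}$ is the set $B_n$ of all $G$ supported in $K_n$ with $\|G\|\le2n$. If such a $G$ has mass zero, then $G=n(P-Q)$, where $P=G^+/n+c\delta_0$, $Q=G^-/n+c\delta_0$ and $c=1-\|G\|/(2n)$. Thus $\CC\cap B_n$ is the image of the above restriction under $(P,Q)\mapsto n(P-Q)$, and it is compact. By (F1), $\CC$ is closed. $\blacksquare$

\vspace{12pt}
We call a nonempty closed convex cone $\CC\subset\MM$ {\bf invariant} if
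\begin{equation}\label{inv}
G\in\CC\Leftrightarrow G*R\in\CC
\end{equation}
for every $G\in\MM$ and every nonzero positive $R\in\MM$.

\head{Lemma 2} For an independent and sequentially continuous preorder on $\PP_c$, repetition invariance, background invariance, and the invariance of its cone are equivalent.

\head{Proof} Either side of (\ref{inv}) forces $G$ to have mass zero, and so the last two properties are equivalent by Lemma 1. They imply the first, because $P*P-Q*Q=(P-Q)*(P+Q)$.

Assume repetition invariance, and let $G\neq0$ have mass zero. If a lottery $R\in\PP_c$ satisfies $R\ge c|G|$ for some $c>0$, then $P=R+cG$ and $Q=R-cG$ are lotteries, with $P-Q=2cG$ and $P*P-Q*Q=4cG*R$. Hence (\ref{inv}) holds for such a pair $G,R$.

Now let $R\in\PP_c$ be arbitrary. If $G\in\CC$, we apply this observation to $(1-t)R+t|G|/\|G\|$ and let $t\downarrow0$, which gives $G*R\in\CC$. Conversely, let $G*R\in\CC$, and take a mollifier $\phi$. If $S$ is uniform on a large cube, then $R*S$ has a constant positive density on the support of the bounded function $G*\phi$. Thus $R*S\ge c|G*\phi|$ for some $c>0$. By the implication already proved, $(G*\phi)*(R*S)\in\CC$, and therefore $G*\phi\in\CC$. Letting the support of $\phi$ shrink to $0$, we obtain $G\in\CC$. $\blacksquare$

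\vspace{12pt}
For an invariant cone $\CC$, let $\CB$ be its closure in $\EE$, and put $\II=\CB-\CB$. We call $u\in C^\infty(\R^d)$ {\bf compatible} if $\langle G,u\rangle\ge0$ for all $G\in\CC$. By the separation theorem, $T\in\CB$ if and only if $\langle T,u\rangle\ge0$ for all compatible $u$.

\head{Lemma 3} Let $\CC$ be an invariant cone. Then $\CB\cap\MM=\CC$, and (\ref{inv}) holds with $\CB$ in place of $\CC$ for all $G\in\EE$. Moreover,
\begin{equation}\label{sq}
T*S*S\in\CB\quad\mbox{for all }T\in\CB,\ S\in\EE,
\end{equation}
and $\II$ is an ideal of $\EE$.

\head{Proof} For a mollifier $\phi$, the map $T\mapsto T*\phi$ is continuous from $\EE$ to $\MM$ and sends $\CC$ into $\CC$. Also, $T*\phi\to T$ as the support of $\phi$ shrinks to $0$. Hence $T\in\CB$ if and only if $T*\phi\in\CC$ for every mollifier $\phi$. Together with (\ref{inv}), this gives the first two claims.

The finitely supported measures on $\mathbb{Q}^d$ form a dense subspace of $\EE$, since no nonzero smooth function annihilates them. By (F2), it suffices to prove (\ref{sq}) for such a measure $S$ and for $T\in\CC$. As $\CC$ is translation invariant, we may assume that $S$ is supported in $h\mathbb{Z}_+^d$ for some $h>0$. Then $\hat S(a)=p(1,e^{ha_1},...,e^{ha_d})$ for a real homogeneous polynomial $p$ of some degree $m$. Let $B$ be the positive measure with $\hat B(a)=1+\sum_ie^{ha_i}$, and let $\varepsilon>0$. Applying (F3) to $p^2+\varepsilon(w_0+\cdots+w_d)^{2m}$, we find $N$ such that
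\[(S*S+\varepsilon B^{*2m})*B^{*N}\]
is a nonzero positive measure. Its convolution with $T$ is in $\CC$, and we can cancel $B^{*N}$ by (\ref{inv}). Letting $\varepsilon\downarrow0$ proves (\ref{sq}).

Finally, $4S=(S+\delta_0)^{*2}-(S-\delta_0)^{*2}$, and thus $\II$ is an ideal. $\blacksquare$

\head{Lemma 4} Let $\CC$ be an invariant cone, and let $u$ be compatible. For each $T\in\II$, there is a unique signed measure $\rho_T$ on $\R^d$ such that $|\rho_T|$ has all exponential moments and
\[\langle T*S,u\rangle=\int\hat S\,d\rho_T\quad\mbox{for all }S\in\EE.\]
The map $T\mapsto\rho_T$ is linear, $\rho_T\ge0$ for $T\in\CB$, and
\begin{equation}\label{mod}
\rho_{S*T}=\hat S\rho_T,\qquad\langle T,u\rangle=\rho_T(\R^d).
\end{equation}

\head{Proof} Let $T\in\CB$, and put $w(y)=\langle T*\delta_y,u\rangle$. This function is smooth, and $\langle S,w\rangle=\langle T*S,u\rangle$ for $S\in\EE$. By (\ref{sq}) with $S=\sum_ic_i\delta_{y_i}$, it satisfies the hypothesis of (F4). Hence $w(y)=\int e^{a\cdot y}d\rho_T(a)$ for some $\rho_T\ge0$. Since $w$ is finite everywhere, $\rho_T$ has all exponential moments, and the integral converges in $C^\infty(\R^d)$. Therefore $\langle S,w\rangle=\int\hat S\,d\rho_T$. For general $T\in\II$, take differences. A signed measure with all exponential moments is determined by its Laplace transform. This gives uniqueness, from which linearity and the first identity in (\ref{mod}) follow. The second is the case $S=\delta_0$. $\blacksquare$

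\section{Main Results}
Until the end of Corollary 1, let $d=1$. A {\bf power-log family} is a set $V$ of functions of the form
\[\pm x^a(\log x)^j,\qquad a\in\R,\quad j\in\{0,1,2,...\},\]
with the following property: if $V$ contains $x^a(\log x)^j$ or $-x^a(\log x)^j$, then it contains both $x^a(\log x)^i$ and $-x^a(\log x)^i$ for every $i<j$.

\head{Theorem 1} Let $X=]0,+\infty[$, and let $\succsim$ be a preorder on $\PP_c$. The following statements are equivalent.
\begin{enumerate}[1)]
\item $\succsim$ is independent, sequentially continuous, and repetition invariant.
\item $\succsim$ is independent, sequentially continuous, and background invariant.
\item $\succsim$ is represented by a power-log family.
\end{enumerate}

\vspace{12pt}
The proof uses two further lemmas, in which $\CC\neq\{0\}$ is an invariant cone. For $z\in\mathbb{C}$, let $k(z)$ be the least order of vanishing of $\hat T$ at $z$ among all $T\in\CB$. This number is finite, and every $\hat T$ with $T\in\II$ vanishes at $z$ to order at least $k(z)$. Define
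\[V_\CC=\{v=\pm y^je^{ay}\,|\,a\in\R,\ 0\le j\le k(a),\ v\mbox{ is compatible}\}.\]
Because $\langle T,y^je^{ay}\rangle=\hat T^{(j)}(a)$, both signs are compatible when $j<k(a)$. Hence $V_\CC$ is a power-log family, written in the variable $y$.

Let $A$ be the algebra of transforms of complex distributions with compact support. By the Paley--Wiener--Schwartz theorem, if $f\in A$ and $f(z)=0$, then $f(a)/(a-z)$ belongs to $A$. An element of $A$ is the transform of an element of $\EE$ exactly when it is real on $\R$. We write $\hat\II=\{\hat T\,|\,T\in\II\}$.

\head{Lemma 5} If $z\notin\R$, then $k(z)=0$. Moreover, suppose that $F\in\EE$, that $\hat F$ vanishes to order at least $k(a)$ at each $a\in\R$, and that $p\hat F\in\hat\II$ for some nonzero polynomial $p$. Then $F\in\II$.

\head{Proof} Suppose that $z\notin\R$ and $k(z)\ge1$, and choose $T\in\CB$ that attains $k(z)$. Since $T$ is real, $\hat T(\bar z)=0$. Define $T_1\in\EE$ by
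\[\hat T_1(a)=\frac{\hat T(a)}{(a-z)(a-\bar z)}.\]
Put $h=\pi/(2|\mathrm{Im}\,z|)$, so that $e^{hz}$ is purely imaginary, and let $R=\delta_{2h}+|e^{hz}|^2\delta_0$. Then $\hat R(a)=|e^{ha}-e^{hz}|^2$ for real $a$. Write
\[\frac{e^{ha}-e^{hz}}{a-z}=\hat S_1(a)+i\hat S_2(a),\qquad S_1,S_2\in\EE.\]
Comparing transforms on $\R$, we see that $T_1*R=T*S_1*S_1+T*S_2*S_2$. By Lemma 3, $T_1*R\in\CB$, and hence $T_1\in\CB$. But $\hat T_1$ has order $k(z)-1$ at $z$, a contradiction.

For the second claim, consider the ideal $I=\hat\II+i\hat\II$ of $A$. We show that if $z\in\mathbb{C}$, if $f\in A$ vanishes at $z$ to order at least $k=k(z)$, and if $(a-z)f\in I$, then $f\in I$. Choose $T\in\CB$ that attains $k$, and put $g=\hat T/(a-z)^k$. Then $g(z)\neq0$, and
\[g(z)f=\frac{f}{(a-z)^k}\,\hat T-\frac{g-g(z)}{a-z}\,(a-z)f\in I,\]
as required. By the first claim, $\hat F$ has order at least $k(z)$ at every $z\in\mathbb{C}$. We can therefore remove the linear factors of $p$ one at a time, and conclude that $\hat F\in I$. Since $F$ is real, $F\in\II$. $\blacksquare$

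\head{Lemma 6} If $F\in\II$ and $\langle F,v\rangle\ge0$ for all $v\in V_\CC$, then $F\in\CB$.

\head{Proof} Fix a compatible $u$, and use the measures of Lemma 4. By (\ref{mod}), it suffices to prove that $\rho_F\ge0$ on a neighborhood of an arbitrary $a_0\in\R$.

Let $k=k(a_0)$, and for $T\in\II$ put $f_T(a)=\hat T(a)/(a-a_0)^k$. This is the transform of an element of $\EE$. Choose $G\in\CB$ with $f_G(a_0)\neq0$, and an open interval $N\ni a_0$ on which $f_G$ has no zero. From $f_G\hat T=f_T\hat G$ and (\ref{mod}), we get $f_G\rho_T=f_T\rho_G$. Hence
\begin{equation}\label{loc}
\rho_T=\frac{f_T}{f_G}\,\rho_G\quad\mbox{on }N,\mbox{ for all }T\in\II.
\end{equation}

Let $b\in N$ belong to the support of the positive measure $\rho_G$. If $T\in\CC$, then $\rho_T\ge0$, and by (\ref{loc}) and continuity, $f_T(b)/f_G(b)\ge0$. On $\II$, the functional $T\mapsto f_T(b)/f_G(b)$ is a positive multiple of $T\mapsto\langle T,v\rangle$, where, for a suitable sign,
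\[v=\pm e^{by}\ \mbox{ if }b\neq a_0,\qquad v=\pm y^ke^{a_0y}\ \mbox{ if }b=a_0.\]
Thus $v$ is compatible, and so $v\in V_\CC$. Our assumption on $F$ now gives $f_F(b)/f_G(b)\ge0$. This holds for every such $b$, and (\ref{loc}) shows that $\rho_F\ge0$ on $N$. $\blacksquare$

\head{Proof of Theorem 1} Lemma 2 gives the equivalence of 1) and 2).

Assume 3). Independence is immediate. The cone consists of the measures $G\in\MM$ of mass zero with $\langle G,v\rangle\ge0$ for all $v\in V$. It is closed, and so $\succsim$ is sequentially continuous by Lemma 1. For each $a\in\R$, the members of $V$ with exponent $a$ require that $\hat G$ vanishes at $a$ to at least a certain order (possibly zero or infinite), and possibly that the next derivative has a certain weak sign. For $R\in\PP_c$ we have $\hat R(a)>0$, and by Leibniz's rule, $\hat G$ meets these requirements if and only if $\hat G\hat R$ does. This proves 2).

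Assume 2). By Lemma 2, $\CC$ is an invariant cone. If $\CC=\{0\}$, then the family of all $\pm e^{ay}$ represents $\succsim$. Otherwise, we show that $V_\CC$ does. Since its members are compatible, we only need to prove that any $G\in\MM$ with $\langle G,v\rangle\ge0$ for all $v\in V_\CC$ belongs to $\CC$.

We do not yet know that $G\in\II$, and so Lemma 6 does not apply to $G$ directly. To approximate $G$, we use the ideal
\[\mathcal{J}=\{S\in\EE\,|\,p\hat S\in\hat\II\mbox{ for some nonzero real polynomial }p\}.\]
Its transforms have no common zero. Indeed, given $z\in\mathbb{C}$, divide a nonzero element of $\hat\II$ by the real polynomial that removes its zeros at $z$ and $\bar z$. The annihilator of $\mathcal{J}$ in $C^\infty(\R;\mathbb{C})$ is thus a closed translation-invariant subspace that contains no $e^{zy}$. By (F5) it is $\{0\}$, and by (F2), $\mathcal{J}$ is strongly dense in $\EE$.

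Let $S\in\mathcal{J}$, and put $F=G*S*S\in\mathcal{J}$. Since $V_\CC$ contains both signs of $y^je^{ay}$ for $j<k(a)$, the functions $\hat G$ and $\hat F$ vanish to order at least $k(a)$ at each $a\in\R$. Lemma 5 therefore gives $F\in\II$. For $v=\pm y^je^{ay}\in V_\CC$, we have $j\le k(a)$, and Leibniz's rule gives
\[\langle F,v\rangle=\hat S(a)^2\langle G,v\rangle\ge0.\]
By Lemma 6, $G*S*S\in\CB$. Now let $S$ run through a net in $\mathcal{J}$ that converges strongly to $\delta_0$. By (F2), $G*S*S\to G$, and hence $G\in\CB\cap\MM=\CC$. $\blacksquare$

\head{Corollary 1} Let $\succsim$ satisfy the equivalent statements in Theorem 1.
\begin{enumerate}[1)]
\item If $\delta_x\succsim\delta_{x'}$ whenever $x\ge x'$, then there is a unique closed set $\Theta\subset\R$ such that $\{u_\theta\,|\,\theta\in\Theta\}$ represents $\succsim$, and every closed set arises in this way. If, in addition, $P\sim\delta_x$ for one nondegenerate $P$ and one $x$, then $\succsim$ is complete.
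\item If $\delta_{E_P[x]}\succsim P$ for all $P\in\PP_c$, then $\succsim$ is represented by a subset of
\[\{x,\ -x,\ \log x,\ -x\log x\}\cup\left\{\frac{x^a}{a(1-a)}\,\middle|\,a\neq0,1\right\}.\]
\end{enumerate}

\head{Proof} Let $V$ be a representing power-log family, written in the variable $x$. In case 2), its members are concave. If a member has $j\ge1$, then both signs of $x^a(\log x)^{j-1}$ are concave, and so $j=1$ and $a\in\{0,1\}$. Discarding constants and rescaling, we obtain the stated list.

In case 1), the members are nondecreasing, and the same reasoning shows that $j\ge1$ occurs only for $\log x$. Thus each nonconstant member is a positive affine transformation of some $u_\theta$. Since $E_P[u_\theta]$ is continuous in $\theta$, we may replace the set of these $\theta$ by its closure $\Theta$. Conversely, any set of functions $u_\theta$ becomes a power-log family after positive affine transformations and the addition of the constants $\pm1$.

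For uniqueness, let $\theta_0\notin\Theta$ and $b=1-\theta_0$. Define a finitely supported measure $G$ of mass zero by
\[\hat G(a)=(e^a-1)\left[(e^a-e^b)^2-\varepsilon\right].\]
The integral of $u_{1-a}$ with respect to $G$ is $\hat G(a)/a$, extended continuously to $a=0$, and it has the sign of the bracket. For small $\varepsilon>0$, it is positive when $1-a\in\Theta$ and negative at $a=b$. Hence $G\in\CC$, and $u_{\theta_0}$ belongs to no representing set. Thus $\Theta$ contains every other closed representing set of coefficients, and by symmetry it is unique.

Finally, the power means of a nondegenerate lottery are strictly increasing in the exponent. So $P\sim\delta_x$ implies that $\Theta$ has at most one element. $\blacksquare$

\vspace{12pt}
We now allow several goods and unbounded supports. Let $\Delta$ be the set of $\alpha\in\R^d_+$ with $\sum_i\alpha_i=1$, and define
\[u_{\alpha,\theta}(x)=u_\theta(x_1^{\alpha_1}\cdots x_d^{\alpha_d}),\qquad\alpha\in\Delta,\ \theta\in\R.\]
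The set $\PP_m$ consists exactly of the lotteries for which all of these functions are integrable.

\head{Theorem 2} Let $X=]0,+\infty[^d$, let $\PP$ be $\PP_c$ or $\PP_m$, and let $\succsim$ be a preorder on $\PP$. Then $\succsim$ is independent, mixture continuous, monotone, and background invariant if and only if it is represented by a set of functions $u_{\alpha,\theta}$.

\vspace{12pt}
Some notation is needed first. In the variable $y$, and with $s=1-\theta$, the function $u_{\alpha,\theta}$ is
\[v_{\alpha,s}(y)=\int_0^1(\alpha\cdot y)e^{ts\alpha\cdot y}dt.\]
Let $L$ be the space of measures of mass zero in the span of $\PP$. For $G\in L$, put $\tilde G(\alpha,s)=\int v_{\alpha,s}\,dG$. This function is continuous on $\Lambda=\Delta\times\R$, and equals $\hat G(s\alpha)/s$ for $s\neq0$. Here the transform is defined by the same integral as before. For any $H$ in the span of $\PP$,
\begin{equation}\label{prod}
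\widetilde{G*H}(\alpha,s)=\tilde G(\alpha,s)\hat H(s\alpha).
\end{equation}
For $G,G'\in L$, write $G\ge_1G'$ if $\int f\,dG\ge\int f\,dG'$ for all bounded nondecreasing Borel $f$. By truncation, this implies $\tilde G\ge\tilde G'$.

Put $W_n=\delta_{(n,...,n)}-\delta_{(-n,...,-n)}$. Then $W_n\ge_10$, and $\tilde W_n=2\sinh(ns)/s\ge2n$ does not depend on $\alpha$. For nondecreasing $f$,
\begin{equation}\label{osc}
|f(y)-f(0)|\le\int f\,dW_n\quad\mbox{for all }y\in K_n.
\end{equation}
In particular, $\|D\|W_n\ge_1\pm D$ for every $D\in L$ supported in $K_n$.

Under the axioms of Theorem 2, the cone $\CC$ has two further properties. By monotonicity, $G\ge_1G'\in\CC$ implies $G\in\CC$. By mixture continuity, if $G,W\in L$ and $G+\varepsilon W\in\CC$ for all $\varepsilon>0$, then $G\in\CC$.

\head{Lemma 7} Let $\succsim$ satisfy the four axioms of Theorem 2. Put $\CC_0=\CC\cap\MM$, and define the closed set
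\[\Gamma=\{\lambda\in\Lambda\,|\,\tilde T(\lambda)\ge0\mbox{ for all }T\in\CC_0\}.\]
If $G\in L\cap\MM$ and $\tilde G\ge0$ on $\Gamma$, then $G\in\CC_0$.

\head{Proof} We first check that the restriction of $\succsim$ to $\PP_c$, whose cone is $\CC_0$, is sequentially continuous. Let $P_l\succsim Q_l$ be supported in $K_n$ and converge weak* to $P$ and $Q$. Sequences suffice, since the topology is metrizable. For a mollifier $\phi$ supported in $K_1$, the densities $(P_l-Q_l)*\phi$ converge boundedly and pointwise to $(P-Q)*\phi$, and hence in norm. Given $\varepsilon>0$, for large $l$ we have
\[(P-Q)*\phi+\varepsilon W_{n+1}\ge_1(P_l-Q_l)*\phi\in\CC.\]
Therefore $(P-Q)*\phi\in\CC$, and background invariance gives $P\succsim Q$. By Lemma 2, $\CC_0$ is an invariant cone.

Fix a function $u$ compatible with $\CC_0$, and apply Lemma 4 to this cone. Define $D_i\in\EE$ by $\langle D_i,f\rangle=\partial_if(0)$, so that $\hat D_i(a)=a_i$. By monotonicity, $D_i$ is a limit of difference quotients in $\CC_0$, and so $\rho_i=\rho_{D_i}$ is positive. Let $\rho=\sum_i\rho_i$, choose densities $\alpha_i=d\rho_i/d\rho$ with $\alpha(a)\in\Delta$, and put $s(a)=\sum_ia_i$. By (\ref{mod}), $a_j\rho_i=a_i\rho_j$. Summing over $j$, we get $a=s(a)\alpha(a)$ for $\rho$-almost all $a$.

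Every $T\in L\cap\MM$ equals $\sum_iD_i*T_i$, where $T_i\in\MM$ is given by
\[\langle T_i,f\rangle=\int\!\!\int_0^1y_if(ty)\,dt\,dT(y).\]
Hence $T\in\II$, and by (\ref{mod}),
\[\rho_T=\sum_i\hat T_i\rho_i=\tilde T(\alpha(a),s(a))\,\rho.\]
If $T\in\CC_0$, this density is nonnegative almost everywhere. Countably many of the open sets $\{\tilde T<0\}$ with $T\in\CC_0$ cover $\Lambda\setminus\Gamma$, and thus $(\alpha(a),s(a))\in\Gamma$ almost everywhere. It follows that $\rho_G\ge0$, and so $\langle G,u\rangle\ge0$. As $u$ is arbitrary, Lemma 3 gives $G\in\CC_0$. $\blacksquare$

\head{Proof of Theorem 2} A preorder with the stated representation is clearly independent, mixture continuous and monotone, and it is background invariant by (\ref{prod}). For the converse, we show that $G\in L$ belongs to $\CC$ if and only if $\tilde G\ge0$ on $\Gamma$. If $\PP=\PP_c$, this is Lemma 7. So let $\PP=\PP_m$. After rescaling, $G=P-Q$ with $P,Q\in\PP_m$.

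For $m\ge1$, put $r_m=(P+Q)(K_m\setminus K_{m-1})$ and $t_m=\sqrt{r_m}+e^{-m^2}$. Both sequences decrease faster than every exponential, and $r_m/t_m\to0$. In particular, $W=\sum_mt_mW_m$ belongs to $L$. Let $G_n\in L\cap\MM$ be obtained from $G$ by moving all mass outside $K_n$ to $0$. By (\ref{osc}),
\begin{equation}\label{tail}
\sum_{m>n}r_mW_m\ge_1\pm(G-G_n),\qquad G_n\ge_1-2W_n.
\end{equation}

{\it Step 1: if $\tilde G\ge0$ on $\Gamma$, then $G\in\CC$.} Fix $\varepsilon>0$. By (\ref{tail}), there is $n$ with $\varepsilon W\ge_1\pm(G-G_n)$. For $N>n$, put
\[F_N=G_n+2\varepsilon\sum_{m\le N}t_mW_m\in L\cap\MM.\]
The continuous functions $\tilde F_N$ increase to $\tilde G_n+2\varepsilon\tilde W\ge\tilde G+\varepsilon\tilde W$, which is positive on $\Gamma$. Moreover, $\tilde F_N\ge-2\tilde W_n+2\varepsilon t_{n+1}\tilde W_{n+1}$, and this is positive when $|s|$ is large, that is, outside a fixed compact subset of $\Lambda$. By compactness, $\tilde F_N>0$ on $\Gamma$ for some $N$. Then $F_N\in\CC$ by Lemma 7. Since $G+3\varepsilon W\ge_1F_N$, we have $G+3\varepsilon W\in\CC$. As $W$ does not depend on $\varepsilon$, we conclude that $G\in\CC$.

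{\it Step 2: if $G\in\CC$, then $\tilde G\ge0$ on $\Gamma$.} Suppose that $\tilde G(\lambda_0)<0$ for some $\lambda_0=(\alpha^0,s^0)\in\Gamma$. Put $b=s^0\alpha^0$, $R=(P+Q)/2$, and
\[\psi(\alpha,s)=\tilde G(\alpha,s)/\hat R(s\alpha).\]
This function is continuous, and $|\psi|\le2/|s|$ for $s\neq0$. Hence it is bounded. On the compact set $Z=\{(\alpha,s)\in\Lambda\,|\,s\alpha=b\}$, (\ref{tail}) shows that $\tilde G_n\to\tilde G$ uniformly. Taking first $\eta>0$ small and then $n$ large, we find that $F=G_n/\hat R(b)+\eta W_1$ satisfies
\[\tilde F>\psi\mbox{ on }Z,\qquad\tilde F(\lambda_0)<0.\]

Let $H$ be the finitely supported measure with $\hat H(a)=\sum_i(\cosh(a_i-b_i)-1)$. For $N\ge1$, put $F'_N=F+NW_n*H\in L\cap\MM$. By (\ref{prod}),
\[\widetilde{F'_N}=\tilde F+N\tilde W_n\hat H(s\alpha).\]
The last term vanishes on $Z$ and is positive elsewhere. Thus the open sets $\{\widetilde{F'_N}>\psi\}$ increase with $N$ and cover $\Lambda$. The first of them has compact complement, because $(\tilde F-\psi)/\tilde W_n$ is bounded below and $\hat H(s\alpha)\to\infty$ uniformly in $\alpha$ as $|s|\to\infty$. Hence $\widetilde{F'_N}>\psi$ on all of $\Lambda$ for some $N$.

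By (\ref{prod}) and Step 1, applied to $F'_N*R-G$, this measure belongs to $\CC$. Adding $G$, we get $F'_N*R\in\CC$, and background invariance gives $F'_N\in\CC_0$. But $\widetilde{F'_N}(\lambda_0)=\tilde F(\lambda_0)<0$, which contradicts $\lambda_0\in\Gamma$. $\blacksquare$

\section{Comparison with Related Results}
Dubra, Maccheroni and Ok (2004) represented an independent and closed preorder by a set of continuous utility functions when the prize space is compact and metrizable. Evren (2008) extended this to compact-support lotteries on spaces such as $\R^d$, and Ok and Weaver (2023) obtained Lipschitz utility functions. These theorems leave the form of the functions open. For a complete preference, the form is found by solving a functional equation, as in Pratt (1964). Theorem 1 determines the form without completeness.

Hosoya's continuity axiom is essential for this purpose. In the variable $x$, every $u_\theta$ weakly prefers
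\[\frac{N\delta_1+\delta_{e^N}}{N+1}\quad\mbox{to}\quad\frac{N\delta_e+\delta_{e^{-N}}}{N+1}\]
for every positive integer $N$, because $\int_{-N}^Ne^{sy}dy\ge N\int_0^1e^{sy}dy$ for all $s$. The weak* limits are $\delta_1$ and $\delta_e$. Hence, among the preorders in the first part of Corollary 1, only total indifference is closed in Grandmont's sense. For unbounded supports, Dillenberger and Krishna (2014) use a topology defined by a growth function, and Hosoya (2023) points out that this function has to be chosen to suit the preference. Theorem 2 avoids such a choice within the monotone and background invariant class.

The closest results concern stochastic dominance after an independent random variable, called a catalyst, is added to both sides. Aubrun and Nechita (2009) showed that, for bounded real random variables, strict inequalities between exponential moments, means and endpoints guarantee a catalyst. Fritz (2020) extended this to several dimensions. Mu, Pomatto, Strack and Tamuz (2021) proved an analogous large-sample theorem for Blackwell's order, with R\'enyi divergences in place of moments. Up to sign, the corresponding functions of the likelihood ratio are those in the second part of Corollary 1. Each of these papers starts from a given order. Mu, Pomatto, Strack and Tamuz (2024) characterized monotone additive statistics, also on the analogue of $\PP_m$ for $d=1$. The associated preferences are complete and monotone but need not be independent, whereas those in Theorem 1 are independent but need be neither complete nor monotone.

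A general framework for catalysts is the comparison theorem of Fritz (2021) for preordered semirings. The monotone compact-support case fits this framework, and we expect that Lemma 7 can also be derived from it. However, his hypotheses include a growth condition on the order and a finiteness condition on a quotient ring, and his criteria involve only homomorphisms and first-order derivations. Theorem 1 has no such hypotheses. It allows infinitely many equality constraints and derivatives of any order. For example, $\{\pm1,\pm\log x,-(\log x)^2\}$ compares lotteries with the same mean log return by the variance of the log return.

Several ingredients of our proofs are borrowed. P\'olya's theorem was used to construct catalysts by Turgut (2007). Restricting the support of a representing measure by positivity conditions is a standard device in moment problems, and the division argument in Lemma 5 is familiar from the theory of mean-periodic functions. What we add is the passage from subspaces to cones. Schwartz (1947) proved that a closed ideal of $\EE$ on the line is determined by the vanishing of transforms and their derivatives at complex points. Our proof shows that a closed convex cone with property (\ref{inv}) is determined by vanishing and sign conditions at real points.

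The cancellation in (\ref{inv}) cannot be omitted. First-order stochastic dominance is preserved by compounding. Yet the measure $(\delta_1-\delta_0)^{*3}$, in the variable $y$, is approved by every CRRA function and is not an improvement in the sense of first-order dominance. So this order has no power-log representation.

Finally, we have not extended Theorem 1 to several goods without monotonicity. Lemmas 1--4 hold in every dimension, but Schwartz's spectral synthesis fails for $d\ge2$ (Gurevich, 1975). We do not know whether property (\ref{inv}) restores it.

\section*{References}

\begin{description}
\item{[1]} Aubrun, G. and Nechita, I. (2009) ``Stochastic Domination for Iterated Convolutions and Catalytic Majorization.'' Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 45, pp.611-625.

\item{[2]} Berg, C., Christensen, J. P. R. and Ressel, P. (1984) \textit{Harmonic Analysis on Semigroups}. Springer, New York.

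\item{[3]} Dillenberger, D. and Krishna, R. V. (2014) ``Expected Utility without Bounds --- A Simple Proof.'' Journal of Mathematical Economics 52, pp.143-147.

\item{[4]} Dubra, J., Maccheroni, F. and Ok, E. A. (2004) ``Expected Utility Theory without the Completeness Axiom.'' Journal of Economic Theory 115, pp.118-133.

\item{[5]} Evren, \"O. (2008) ``On the Existence of Expected Multi-Utility Representations.'' Economic Theory 35, pp.575-592.

\item{[6]} Fritz, T. (2020) ``The Asymptotic Comparison of Random Walks on Topological Abelian Groups.'' arXiv:2004.13655.

\item{[7]} Fritz, T. (2021) ``Abstract Vergleichsstellens\"atze for Preordered Semifields and Semirings II.'' arXiv:2112.05949.

\item{[8]} Grandmont, J-M. (1972) ``Continuity Properties of a von Neumann-Morgenstern Utility.'' Journal of Economic Theory 4, pp.45-57.

\item{[9]} Gurevich, D. I. (1975) ``Counterexamples to a Problem of L. Schwartz.'' Functional Analysis and Its Applications 9, pp.116-120.

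\item{[10]} Hosoya, Y. (2023) ``A Note on the Continuity of Expected Utility Functions.'' arXiv preprint, October 2023.

\item{[11]} Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021) ``From Blackwell Dominance in Large Samples to R\'enyi Divergences and Back Again.'' Econometrica 89, pp.475-506.

\item{[12]} Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024) ``Monotone Additive Statistics.'' Econometrica 92, pp.995-1031.

\item{[13]} Ok, E. A. and Weaver, N. (2023) ``Lipschitz Bernoulli Utility Functions.'' Mathematics of Operations Research 48, pp.728-747.

\item{[14]} P\'olya, G. (1928) ``\"Uber positive Darstellung von Polynomen.'' Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich 73, pp.141-145.

\item{[15]} Pratt, J. W. (1964) ``Risk Aversion in the Small and in the Large.'' Econometrica 32, pp.122-136.

\item{[16]} Samuelson, P. A. (1971) ``The `Fallacy' of Maximizing the Geometric Mean in Long Sequences of Investing or Gambling.'' Proceedings of the National Academy of Sciences 68, pp.2493-2496.

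\item{[17]} Schaefer, H. H. (1971) \textit{Topological Vector Spaces}. Springer, New York.

\item{[18]} Schwartz, L. (1947) ``Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques.'' Annals of Mathematics 48, pp.857-929.

\item{[19]} Tr\`eves, F. (1967) \textit{Topological Vector Spaces, Distributions and Kernels}. Academic Press, New York.

\item{[20]} Turgut, S. (2007) ``Catalytic Transformations for Bipartite Pure States.'' Journal of Physics A 40, pp.12185-12212.
\end{description}

\end{document}
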